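# The Price of Secret Turn-Taking over Physically-Degraded Alarm Two-Way Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Users who communicate covertly over an alarm two-way channel must avoid transmitting together, and they can gain throughput if the eavesdropper does not know whose turn it is. We ask how sure they can be of a schedule negotiated over the channel itself, and what that certainty costs. We consider keyless codes over the binary-input physically-degraded alarm channels of Erdoğan, Kann, Nosratinia, and Bloch, whose covertness criterion forbids alarms altogether. If the users' outputs have rectangular support, for instance full support, the covert capacity region is only the public time-sharing region. This disproves the generally larger region stated by those authors. For every other support, a new scheme attains the larger region, provided that the eavesdropper's noise is independent of the users' noise. We then tolerate alarms with probability $e^{-\eta\sqrt{n\delta}}$, where $n$ is the blocklength and $\delta$ the covertness budget. On rectangular channels, every positively weighted sum throughput that benefits from coordination loses $\Theta(\eta)$ as $\eta\to0$, and the benefit vanishes as $\eta\to\infty$. The converse applies to arbitrary interactive codes and works by splicing two executions of the code.

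## I. Introduction

A transmission can expose its sender even when its content is perfectly protected. Covert communication therefore requires an eavesdropper's observations to resemble idle noise. The square-root law [2] then typically limits messages to order $\sqrt n$ nats in $n$ channel uses, and the optimal constant is known for point-to-point discrete memoryless channels [3], [4].

Covert capacity regions have also been found for multiple-access [5], interference [6], and certain broadcast channels [7], [8]. The closest work is that of Erdoğan, Kann, Nosratinia, and Bloch [1] on two-way channels in which simultaneous transmissions can trigger an alarm. They obtain the region $\mathcal C_{\rm PTS}$ of public time-sharing and an outer bound $\mathcal C_{\rm co}$. They state that the users can attain $\mathcal C_{\rm co}$ by deriving a secret schedule from previously decoded messages.

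Our starting point is that a decoding error leaves the two users with different schedules. They may then collide, and any positive probability of collision makes the relative entropy at the eavesdropper infinite. Taking turns in secret is thus a version of the coordinated attack problem [9], and the question is how much throughput each degree of certainty costs. Within the model of [1], our contributions are i) a proof that the capacity region is $\mathcal C_{\rm PTS}$ for channels with rectangular support; ii) a collision-free scheme attaining $\mathcal C_{\rm co}$ for every other support, when the eavesdropper's noise is independent; iii) bounds of matching order on the throughput lost to a small alarm exponent on rectangular channels.

The first result rests on the familiar observation that noise forces a fixed order of speaking in interactive protocols [10]. The other two require more. In ii), the users must exclude each other with certainty, using signals too sparse to be noticed. In iii), we must show that no amount of interaction yields exponentially reliable agreement without redundant transmissions. For one-way block codes, Borade, Nakiboğlu, and Zheng [11] proved that not even one bit has a positive error exponent at capacity, and that this changes with perfect feedback and variable length. Lemma 6.1 is a quantitative counterpart for two-way covert codes. Without transmissions, it reduces to a two-set inequality of the reverse hypercontractive type [12].

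Sections II and III fix the notation and the model, and Section IV collects three tools. Section V states the results and Section VI proves them. The proofs of the lemmas are in the appendices.

## II. Notation

Logarithms are natural, $[m]=\{1,\dots,m\}$, and $x^+=\max(x,0)$. We write $\mathbb D$, $\mathbb V$, $\mathbb H$, and $\mathbb I$ for relative entropy, total variation distance, entropy, and mutual information. We use Pinsker's inequality and its reverse form,
$$2\mathbb V(P,Q)^2\le \mathbb D(P\|Q)\le \frac{4\mathbb V(P,Q)^2}{\min Q}.$$
An event holds with high probability (w.h.p.) if its probability tends to one as $n\to\infty$.

## III. Alarm Two-Way Communication Model

The channel $W_{Y_1Y_2Z|X_1X_2}$ is memoryless, with binary inputs and finite output alphabets. User $i$ controls $X_i$ and observes $Y_i$, while the eavesdropper observes $Z$. Under inputs $(x_1,x_2)$, the laws of $(Y_1,Y_2)$, $Y_i$, and $Z$ are $P_{x_1x_2}$, $P^{(i)}_{x_1x_2}$, and $Q_{x_1x_2}$. Let $\mathcal Z_0$ be the support of $Q_{00}$, and set
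$$D_1=\mathbb D(P^{(2)}_{10}\|P^{(2)}_{00}),\quad D_2=\mathbb D(P^{(1)}_{01}\|P^{(1)}_{00}),\quad E_1=\mathbb D(Q_{10}\|Q_{00}),\quad E_2=\mathbb D(Q_{01}\|Q_{00}).$$
Throughout, the channel is a physically-degraded alarm channel in the sense of [1], with finite $D_i$:

- **(A1)** $Q_{10}(\mathcal Z_0)=Q_{01}(\mathcal Z_0)=1$ and $Q_{11}(\mathcal Z_0)<1$.
- **(A2)** $Q_{00}$ is not a convex combination of $Q_{10}$ and $Q_{01}$.
- **(A3)** $E_i<D_i<\infty$ for $i=1,2$.

We regard $v_1=Q_{10}/Q_{00}-1$ and $v_2=Q_{01}/Q_{00}-1$ as zero-mean elements of $L^2(Q_{00})$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$.

The messages $W_i\in[M_i]$ are independent and uniform, and there is no shared key. The input $X_{it}$ is a function of $(W_i,Y_i^{t-1})$. User $i$ decodes the other message from $(W_i,Y_i^n)$, and $P_e$ is the probability that either decoder fails. The law of $Z^n$ is $\widehat Q^n$.

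We call the input $1$ a *pulse*, and $N_i=\sum_tX_{it}$ counts the pulses of User $i$. A *collision* is a slot with two pulses, and an *alarm* is an output outside $\mathcal Z_0$. Let $P_c$ and $P_a$ be the probabilities that the block contains a collision and an alarm, respectively. Considering the first collision gives
$$(1-Q_{11}(\mathcal Z_0))\,P_c\le P_a\le P_c. \tag{1}$$

**Definition 3.1.** Fix $\delta>0$, and consider code sequences with $P_e\to0$ and $\liminf \log M_i/\sqrt{n\delta}\ge r_i$. The *covert capacity region* $\mathcal C$ of [1] consists of the pairs $r=(r_1,r_2)$ attainable with
$$\limsup\mathbb D(\widehat Q^n\|Q_{00}^{\otimes n})\le\delta.$$
For $\eta>0$, the region $\mathcal C(\eta)$ with *alarm exponent* $\eta$ consists of those attainable with
$$\limsup\mathbb D\big(\widehat Q^n(\cdot\mid\mathcal Z_0^n)\,\big\|\,Q_{00}^{\otimes n}\big)\le\delta,\qquad \liminf\frac{-\log P_a}{\sqrt{n\delta}}\ge\eta. \tag{2}$$

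A finite relative entropy forces $P_a=P_c=0$, so $\mathcal C\subseteq\mathcal C(\eta)$. All these regions are closed, by a diagonal argument.

**Definition 3.2.** An *exclusion* for User 1 is a triple $(x^*,\alpha,\beta)\in\{0,1\}\times\mathcal Y_1\times\mathcal Y_2$ with
$$P^{(1)}_{x^*0}(\alpha)>0,\qquad P^{(2)}_{00}(\beta)>0,\qquad P_{x^*0}(\alpha,\beta)=0.$$
An exclusion for User 2 is defined symmetrically. A channel with no exclusion is *rectangular*.

Since $D_i<\infty$, a channel is rectangular exactly when there are sets $\mathcal A,\bar{\mathcal A},\mathcal B,\bar{\mathcal B}$ with
$$\operatorname{supp}P_{00}=\mathcal A\times\mathcal B,\quad \operatorname{supp}P_{10}=\bar{\mathcal A}\times\mathcal B,\quad \operatorname{supp}P_{01}=\mathcal A\times\bar{\mathcal B}. \tag{3}$$

## IV. Preliminaries: Codes, Hidden Schedules, and Tests

### A. Codes with Prescribed Profiles

*Link $i$* is the point-to-point channel from User $i$ to the other user when the latter is silent. The first lemma is a time-varying form of the keyless construction of [4].

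**Lemma 4.1.** Let $\lambda_k:[n]\to[0,\infty)$ be uniformly bounded profiles, indexed by a fixed finite set, with $n^{-1}\sum_t\lambda_k(t)\to a>0$ for each $k$. Let $E_i<R<D_i$ and $M=\lceil e^{aR\sqrt n}\rceil$. For large $n$ there are codewords $x^n(k,w)$, $w\in[M]$, vanishing wherever $\lambda_k$ does, and one decoder for link $i$, such that for every $k$ and uniform $w$:

1. The decoder recovers $(k,w)$ with error probability at most $e^{-ca\sqrt n}$.
2. The eavesdropper's output is within total variation $e^{-ca\sqrt n}$ of $\prod_tQ_{00}(1+\lambda_k(t)v_i/\sqrt n)$.

Here $c>0$ depends only on the channel and $R$.

*Proof:* See Appendix A.

If two laws on $\mathcal Z_0^n$ are within total variation $o(1/n)$, their relative entropies with respect to $Q_{00}^{\otimes n}$ differ by $o(1)$. This follows from the continuity bound for entropy and from $|\log Q_{00}^{\otimes n}|=O(n)$. We may therefore evaluate covertness on the ideal laws of Lemma 4.1.

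### B. Hidden Schedules

Fix $m\ge0$ and a finite set $\mathcal T$ of types, and assign types $\tau_t$ cyclically to the slots $t>m$. Let $\Omega$ be a random variable with finite range. Each value of $\Omega$ specifies a law $\Pi_\Omega$ on $\mathcal Z_0^m$ and zero-mean functions $\mu_\Omega(\tau)\in L^2(Q_{00})$. None of these depends on $n$. Define
$$\widetilde Q^n=\mathbb E\Big[\Pi_\Omega\times\prod_{t>m}Q_{00}\big(1+\mu_\Omega(\tau_t)/\sqrt n\big)\Big].$$

**Lemma 4.2.** Let $\mu$ have mean zero, let $\tau$ be uniform on $\mathcal T$, and let $\Omega'$ be an independent copy of $\Omega$. Then
$$\limsup\mathbb D(\widetilde Q^n\|Q_{00}^{\otimes n})\le\langle\mathbb E\mu_\Omega(\tau),\mu\rangle-\tfrac12\|\mu\|^2+\log\mathbb E[Je^\Gamma],$$
where
$$J=\sum_{z^m}\frac{\Pi_\Omega(z^m)\Pi_{\Omega'}(z^m)}{Q_{00}^{\otimes m}(z^m)},\qquad \Gamma=\mathbb E_\tau\langle\mu_\Omega(\tau)-\mu,\mu_{\Omega'}(\tau)-\mu\rangle.$$

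*Proof:* See Appendix B.

### C. Tests for the Eavesdropper

**Lemma 4.3.** Consider codes satisfying (2). For each $n$, choose $\phi_1,\dots,\phi_n$ from a fixed finite set of zero-mean unit vectors in $L^2(Q_{00})$, and put
$$S=\frac1{\sqrt{n\delta}}\sum_t\langle\phi_t,X_{1t}v_1+X_{2t}v_2\rangle.$$

(a) We have $\limsup\mathbb ES\le\sqrt2$. Consequently $\mathbb EN_i=O(\sqrt n)$, and every limit point $(b_1,b_2)$ of $(\mathbb EN_1,\mathbb EN_2)/\sqrt{n\delta}$ satisfies $\|b_1v_1+b_2v_2\|\le\sqrt2$.

(b) If $u\ge0$ and $\limsup\mathbb P(S<u)\le p$, then $(1-p)u\le\sqrt2+\kappa\sqrt p$, where $\kappa$ depends only on $\delta$.

*Proof:* See Appendix C.

## V. Main Results

In our notation, the two regions of [1] are
$$\mathcal C_{\rm PTS}=\Big\{r\in\mathbb R_+^2:\ \frac{r_1\|v_1\|}{D_1}+\frac{r_2\|v_2\|}{D_2}\le\sqrt2\Big\},$$
$$\mathcal C_{\rm co}=\big\{r\in\mathbb R_+^2:\ r_i\le b_iD_i\text{ for some }b_1,b_2\ge0\text{ with }\|b_1v_1+b_2v_2\|\le\sqrt2\big\}.$$
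The second is bounded by (A2). It is strictly larger than the first unless $v_1$ is a positive multiple of $v_2$. The relative gain of a pair $r$ over public time-sharing is
$$G(r)=\Big(\frac1{\sqrt2}\sum_i\frac{r_i\|v_i\|}{D_i}-1\Big)^+.$$

**Theorem 5.1.** Assume (A1)–(A3).

(a) If the channel is rectangular, then $\mathcal C=\mathcal C_{\rm PTS}$.

(b) If the channel has an exclusion and $Z$ is conditionally independent of $(Y_1,Y_2)$ given the inputs, then $\mathcal C=\mathcal C_{\rm co}$.

*Proof:* See Sections VI-A and VI-B.

Part (a) disproves the achievability statement of [1, Theorem 5.2] for every rectangular channel on which the two regions differ. The chaining step of that proof treats decoding errors as a small addition to the relative entropy, whereas the resulting collisions make it infinite. The outer bound $\mathcal C_{\rm co}$ and the public time-sharing theorem of [1] are unaffected.

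The obstruction persists when sufficiently rare alarms are tolerated.

**Theorem 5.2.** Assume (A1)–(A3).

(a) There is $\eta_0>0$ such that $(1-\eta/\eta_0)\,\mathcal C_{\rm co}\subseteq\mathcal C(\eta)$ for $0<\eta<\eta_0$.

(b) If the channel is rectangular, there is $c>0$, depending only on the channel and $\delta$, with the following property. For every $\eta>0$ and $r\in\mathcal C(\eta)$, some $r'\in\mathcal C_{\rm co}$ satisfies $r_i'\ge r_i$ and
$$(r_1'-r_1)+(r_2'-r_2)\ \ge\ c\,\eta\,G(r)^2. \tag{4}$$

*Proof:* See Sections VI-C and VI-D.

Theorem 5.2 makes no independence assumption on the three outputs.

**Corollary 5.3.** For a rectangular channel satisfying (A1)–(A3),
$$\mathcal C_{\rm PTS}\subseteq\mathcal C(\eta)\subseteq\big(1+O(\eta^{-1/2})\big)\,\mathcal C_{\rm PTS}.$$
Moreover, if $\omega_1,\omega_2>0$ and $\max_{\mathcal C_{\rm co}}\omega\cdot r>\max_{\mathcal C_{\rm PTS}}\omega\cdot r$, then
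$$\max_{\mathcal C_{\rm co}}\omega\cdot r-\max_{\mathcal C(\eta)}\omega\cdot r=\Theta(\min\{\eta,1\}).$$

*Proof:* The left side of (4) is bounded and $r\in(1+G(r))\mathcal C_{\rm PTS}$, which gives the first claim. In the second, Theorem 5.2(a) bounds the loss from above. For the lower bound, take $r\in\mathcal C(\eta)$. If $G(r)$ is below a small enough constant, then $\omega\cdot r\le(1+G(r))\max_{\mathcal C_{\rm PTS}}\omega\cdot r$ gives a constant loss. Otherwise the loss is at least $\omega\cdot(r'-r)$, which is at least a constant times $\eta$ by (4). ∎

Thus $\sqrt n$ is the critical scale of $-\log P_a$ on rectangular channels. Any tolerance $e^{-o(\sqrt n)}$ permits all of $\mathcal C_{\rm co}$, and any tolerance $e^{-\omega(\sqrt n)}$ permits only $\mathcal C_{\rm PTS}$. We do not determine the exact boundary of $\mathcal C(\eta)$.

As an illustration, complete the numerical example of [1, Tables I–III] with independent noises at the three receivers. Then
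$$\|v_1\|^2=\tfrac{13}{60},\qquad \|v_2\|^2=\tfrac{23}{120},\qquad \langle v_1,v_2\rangle=\tfrac7{120},$$
and the largest gain $G$ in $\mathcal C_{\rm co}$ is about $24.7\%$. The channel is rectangular, so none of this gain is attainable without alarms. Now add a letter to $\mathcal Y_2$ that has an arbitrarily small positive probability under inputs $00$ and is impossible under $10$. By Theorem 5.1(b), the whole gain becomes attainable.

**Remark 5.4.** The independence assumption in Theorem 5.1(b) cannot simply be dropped. Append a common fair coin to all three outputs of a rectangular channel. This creates an exclusion, but the converse of Section VI-A, applied conditionally on the coins and then averaged, still gives $\mathcal C=\mathcal C_{\rm PTS}$. We leave open the general case of an exclusion with correlated eavesdropper noise.

## VI. Proofs of Main Results

### A. Converse Proof of Theorem 5.1

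For large $n$, the code has no collisions. Fano's inequality and the chain rule give
$$(1-P_e)\log M_1-\log2\le\mathbb I(W_1;Y_2^n\mid W_2)\le\sum_t\mathbb E\,\mathbb D\big(P^{(2)}_{X_{1t}X_{2t}}\big\|P^{(2)}_{0X_{2t}}\big)=D_1\mathbb EN_1, \tag{5}$$
and likewise for User 2. Together with Lemma 4.3(a), this recovers the bound $\mathcal C\subseteq\mathcal C_{\rm co}$ of [1].

Now let the channel be rectangular. We show by induction that the pair of views $((W_1,Y_1^t),(W_2,Y_2^t))$ has a product set as its support. This holds at $t=0$. Suppose it holds at $t-1$. If each user had a possible view at which it pulses in slot $t$, these views would occur together with positive probability and cause a collision. Hence one user is surely silent in slot $t$. Call the other the *owner* $i(t)$. By (3), the possible outputs of each user then depend only on that user's own input, and all combinations occur. This completes the induction.

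Take $\phi_t=v_{i(t)}/\|v_{i(t)}\|$. Since only owners pulse,
$$S=\frac{N_1\|v_1\|+N_2\|v_2\|}{\sqrt{n\delta}}. \tag{6}$$
Lemma 4.3(a) and (5) give $\mathcal C\subseteq\mathcal C_{\rm PTS}$. ∎

### B. Achievability Proof of Theorem 5.1

Public time-sharing attains $\mathcal C_{\rm PTS}$ [1, Theorem 5.1], which settles (a). For (b), assume by symmetry that $(x^*,\alpha,\beta)$ is an exclusion for User 1, and put $p_1=P^{(1)}_{x^*0}(\alpha)$ and $p_2=P^{(2)}_{00}(\beta)$.

Choose $R_i\in(E_i,D_i)$ and $a_1,a_2>0$ such that $\mu=a_1v_1+a_2v_2$ has $\|\mu\|^2<2\delta$. It suffices to attain $r_i=a_iR_i/\sqrt\delta$. Put $\vartheta=e^2(1+\|v_1\|^2)^2$, and fix $\varepsilon>0$ and an integer $j$ with
$$\|\mu\|^2+\varepsilon\vartheta<2\delta,\qquad j\ge\frac{4a_1^2\|v_1\|^2}{\varepsilon p_1^2}. \tag{7}$$
Let $s$ be a large integer and $m=\lceil\varepsilon s^2\rceil$. We let $n\to\infty$ first and $s\to\infty$ afterwards.

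*a) Drawing tickets:* Part of User 1's message is a uniform string in $[s]^m$. Let $U$ be the set of positions at which this string equals $1$. During the first $m$ slots, User 2 is silent, while User 1 sends $x^*$ on $U$ and $0$ elsewhere. The users' *tickets* are
$$K_1=\{t\in U:Y_{1t}=\alpha\},\qquad K_2=\{t\le m:Y_{2t}=\beta\}.$$
Each user knows its own tickets, and the exclusion makes $K_1\cap K_2$ empty with probability one.

User 1 is *active* if $|K_1|\ge mp_1/(2s)$, and User 2 is active if $|K_2|\ge mp_2/2$. Let $I_i$ indicate that User $i$ is active. The law of large numbers gives $\mathbb P(I_1=I_2=1)\to1$ as $s\to\infty$. On $[m]$, define $h_i=(m/|K_i|)\mathbf 1_{K_i}$ if User $i$ is active and $h_i=0$ otherwise.

*b) Assigning slots:* The remaining slots have types $\tau=(\tau^1,\dots,\tau^j)\in[m]^j$. Define
$$g_1(\tau)=\frac1j\sum_{l=1}^jh_1(\tau^l),\qquad g_2(\tau)=\prod_{l=1}^jh_2(\tau^l).$$
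Then $\mathbb E_\tau g_i=I_i$ and $g_1g_2\equiv0$. User 1 needs one of a slot's $j$ tickets and User 2 needs all of them, as in read-one/write-all quorums [13]. The asymmetry spreads User 1's pulses widely although it holds only about $\sqrt m$ tickets.

An active User $i$ sends the rest of its message with the code of Lemma 4.1, with rate parameter $R_i$ and profile $a_ig_i(\tau_t)\mathbf 1\{t>m\}$. The index $k$ consists of the string and $K_1$ for User 1, and of $K_2$ for User 2. An inactive user stays silent. Since $g_1g_2\equiv0$, collisions are impossible.

*c) Reliability:* Each receiver replaces its outputs in the first $m$ slots, and in the slots where it pulsed, by fresh idle samples. What remains is exactly the output of the other user's link, so Lemma 4.1 gives $\limsup_nP_e\le\mathbb P(I_1I_2=0)$. The decoders do not affect the inputs, so their randomness can be fixed without increasing $P_e$.

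*d) Covertness:* Let $\Omega$ consist of the string, $K_1$, and $K_2$. By the independence assumption, $Z^m$ has conditional law $\Pi_\Omega=\prod_{t\le m}Q_{X_{1t}0}$. Given $\Omega$, the users then send independent messages on disjoint sets of slots. Thus Lemma 4.2 applies with $\mu_\Omega=a_1g_1v_1+a_2g_2v_2$. With primes denoting the independent copy,
$$J=(1+x^*\|v_1\|^2)^{|U\cap U'|},\qquad \Gamma=\sum_{i,k}a_ia_k\langle v_i,v_k\rangle\gamma_{ik},$$
where $\gamma_{ik}=\mathbb E_\tau[(g_i-1)(g_k'-1)]$.

Write $(h,h')=m^{-1}\sum_{t\le m}h(t)h'(t)$. The coordinates of $\tau$ are independent, so
$$\mathbb E_\tau g_1g_1'=\frac{(h_1,h_1')}j+\frac{j-1}jI_1I_1',\qquad \mathbb E_\tau g_1g_2'=(h_1,h_2'),\qquad \mathbb E_\tau g_2g_2'=(h_2,h_2')^j.$$
For $i=1,2$ we have $0\le(h_i,h_2')\le2/p_2$. When the users concerned are active,
$$(h_i,h_2')=\frac{|K_i\cap K_2'|/|K_i|}{|K_2'|/m}.$$
The set $K_2'$ is independent of $K_i$ and contains each position independently, with probability tending to $p_2$. Since $|K_i|\to\infty$ in probability, the ratio tends to $1$ in probability as $s\to\infty$. Hence $\gamma_{12},\gamma_{21},\gamma_{22}$ are bounded uniformly in $s$ and tend to zero in probability.

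For the remaining term, $h_1\le(2s/p_1)\mathbf 1_U$ gives
$$\gamma_{11}\le\frac{4|U\cap U'|}{j\varepsilon p_1^2}+(1-I_1)(1-I_1').$$
By (7), $\Gamma\le|U\cap U'|+\Gamma_0$, where $\Gamma_0$ is uniformly bounded and tends to zero in probability. The overlap $|U\cap U'|$ is binomial with parameters $m$ and $s^{-2}$. By Cauchy–Schwarz,
$$\log\mathbb E[Je^\Gamma]\le\tfrac12\log\mathbb E\vartheta^{|U\cap U'|}+\tfrac12\log\mathbb Ee^{2\Gamma_0}\le\frac{m\vartheta}{2s^2}+o(1)\longrightarrow\frac{\varepsilon\vartheta}2.$$
Also $\mathbb E\mu_\Omega(\tau)\to\mu$. Lemma 4.2 and (7) show that the limiting relative entropy is below $\delta$ for all large $s$. Letting $s$ grow slowly enough with $n$ gives $P_e\to0$ as well. ∎

### C. Achievability Proof of Theorem 5.2

Here we follow the idea of [1] and send the schedule as a secret message. Fix $\theta\in(0,1)$ and split the block into lengths $n_0=\lfloor\theta n\rfloor$ and $n_1=n-n_0$. For a fixed even $m$, let part of User 1's message be a uniform subset $\Omega\subset[m]$ of size $m/2$.

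*a) First sub-block:* User 1 applies Lemma 4.1 with blocklength $n_0$, index $\Omega$, rate parameter $(E_1+D_1)/2$, and constant profile $a_0=\sqrt{2\theta\delta}/\|v_1\|$. User 2 obtains an estimate $\widehat\Omega$ with
$$\mathbb P(\widehat\Omega\ne\Omega)\le e^{-c_0a_0\sqrt{n_0}}=e^{-(\theta\eta_0+o(1))\sqrt{n\delta}},\qquad \eta_0=\frac{\sqrt2\,c_0}{\|v_1\|}, \tag{8}$$
where $c_0$ depends only on the channel. The ideal eavesdropper law does not depend on $\Omega$, and its relative entropy tends to $\theta\delta$.

*b) Second sub-block:* Take types in $[m]$, and choose $a_i>0$ such that $\mu=a_1v_1+a_2v_2$ has $\|\mu\|^2<2(1-\theta)\delta$. The users send fresh messages using Lemma 4.1 with blocklength $n_1$ and profiles $2a_1\mathbf 1\{\tau_t\in\Omega\}$ and $2a_2\mathbf 1\{\tau_t\notin\widehat\Omega\}$. They decode as in Section VI-B. A collision requires $\widehat\Omega\ne\Omega$, so the alarm exponent is at least $\theta\eta_0$, and $P_e\to0$.

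*c) Covertness:* By (8), conditioning on the absence of alarms and replacing $\widehat\Omega$ by $\Omega$ each change the output law by $o(1/n)$ in total variation. The ideal law is a product over the two sub-blocks. For the second, Lemma 4.2 applies with no initial slots, $J=1$, $\mathbb E\mu_\Omega(\tau)=\mu$, and
$$\Gamma=\|a_1v_1-a_2v_2\|^2\big(4|\Omega\cap\Omega'|/m-1\big).$$
This is bounded and tends to zero in probability as $m\to\infty$. For large $m$, the total limiting relative entropy is therefore below $\delta$.

The throughputs are at least $a_iR_i\sqrt{(1-\theta)/\delta}$ for any $R_i\in(E_i,D_i)$. Taking the closure yields $(1-\theta)\mathcal C_{\rm co}$, and $\theta=\eta/\eta_0$ proves (a). ∎

### D. Converse Proof of Theorem 5.2

We construct a public schedule that an execution is unlikely to violate unless it contains more pulses than its messages need.

*a) An equivalent channel:* Using (3), give User 1 a pair $O_1=(y_1,\bar y_1)\in\mathcal A\times\bar{\mathcal A}$ and User 2 a pair $O_2=(y_2,\bar y_2)\in\mathcal B\times\bar{\mathcal B}$. Each user takes the first entry as its channel output when silent, and the second when pulsing. For $o=(o_1,o_2)$, define
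$$q(o)=P_{00}(y_1,y_2)\,P_{10}(\bar y_1\mid y_2)\,P_{01}(\bar y_2\mid y_1),$$
$$\ell_1(o)=\log\frac{P^{(2)}_{10}(y_2)}{P^{(2)}_{00}(y_2)},\qquad \ell_2(o)=\log\frac{P^{(1)}_{01}(y_1)}{P^{(1)}_{00}(y_1)}.$$
Rectangularity makes $q$ positive on the whole product alphabet and makes $\ell_1,\ell_2$ bounded. Let $O$ have law $q$, $qe^{\ell_1}$, $qe^{\ell_2}$, $q$ under inputs $00$, $10$, $01$, $11$, respectively.

Except under inputs $11$, the entries read by the users have their original joint law. The two channels can thus be coupled to agree until the first collision. They have the same $P_c$, and all other probabilities concerning the code differ by at most $P_c$, which is smaller than any power of $1/n$ by (1) and (2). We use the new channel in steps b) to d). User $i$'s *view* at time $k$ is now $(W_i,O_i^k)$.

*b) Splicing:* Suppose that owners have been assigned to slots $1,\dots,k$. Let $\mathcal O_i^k$ be the event that User $i$ pulses in none of these slots except its own. Define
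$$L_i^k=\sum_{t\le k}X_{it}\ell_i(O_t),\qquad F_i^k(o^k)=\frac1{M_i}\sum_{w_i}\mathbf 1_{\mathcal O_i^k}\,e^{L_i^k},$$
where the summand is a function of $(w_i,o^k)$. There are no collisions up to time $k$ on $\mathcal O^k=\mathcal O_1^k\cap\mathcal O_2^k$, so
$$\mathbb P(w_1,w_2,o^k)=\frac{q^{\otimes k}(o^k)}{M_1M_2}e^{L_1^k+L_2^k}\ \text{ on }\mathcal O^k,\qquad \mathbb P(o^k,\mathcal O^k)=q^{\otimes k}(o^k)F_1^kF_2^k. \tag{9}$$
For $\rho\ge0$, put $\mathcal G_k=\mathcal O^k\cap\{|\log F_1^k|\le\rho,\ |\log F_2^k|\le\rho\}$.

**Lemma 6.1.** There is $C>0$, depending only on the rectangular channel, such that for every code, $k$, assignment of owners, and $\rho\ge0$, and for all events $A_i$ determined by User $i$'s view at time $k$,
$$\mathbb P(A_1\cap A_2)\ge\big(e^{-\rho}\,\mathbb P(A_1\cap\mathcal G_k)\,\mathbb P(A_2\cap\mathcal G_k)\big)^C.$$

*Proof:* See Appendix D.

*c) Redundancy:* Let $\Delta_i=D_iN_i-\log M_i$. We claim that, w.h.p., for $i=1,2$,
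$$\Delta_i\ge-3n^{1/3},\qquad \log F_i^k\le\Delta_i+3n^{1/3}\quad\text{for every }k\text{ such that }\mathcal O^k\text{ holds}. \tag{10}$$
By symmetry take $i=1$, and define
$$\Lambda_k=\frac{\mathbb P(O^k\mid W_2)}{q^{\otimes k}(O^k)e^{L_2^k}}.$$
The denominator is the conditional law of $O^k$ when User 1 is disconnected. Hence $1/\Lambda_k$ is a martingale and $\mathbb E[\Lambda_k/\Lambda_n]=1$. By Markov's inequality and a union bound, $\max_k\Lambda_k\le e^{n^{1/3}}\Lambda_n$ w.h.p.

On collision-free executions, Bayes' rule reads
$$\mathbb P(W_1\mid W_2,O^n)=\frac{e^{L_1^n}}{M_1\Lambda_n}.$$
For each $(w_2,o^n)$, only one value of $w_1$ is decoded correctly. The probability of correct decoding with a posterior below $e^{-n^{1/3}}$ is therefore at most $e^{-n^{1/3}}$. Since $P_e\to0$, we get $\log\Lambda_n\le L_1^n-\log M_1+n^{1/3}$ w.h.p.

Next, $L_1^n-D_1N_1$, with collision slots omitted, is a sum of martingale differences with variance $O(\mathbb EN_1)=O(\sqrt n)$. It is at most $n^{1/3}$ w.h.p. by Chebyshev's inequality. Altogether, $\max_k\log\Lambda_k\le\Delta_1+3n^{1/3}$ w.h.p. Finally, $\Lambda_0=1$, and (9) gives $\Lambda_k\ge F_1^k$ on $\mathcal O^k$. This proves (10).

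*d) The public schedule:* Set $\rho=\eta\sqrt{n\delta}/(2C)$. We assign owners recursively. Given the first $k$ owners, apply Lemma 6.1 with $A_i=\{X_{i,k+1}=1\}$. By (1) and (2), for large $n$,
$$\mathbb P(A_1\cap\mathcal G_k)\,\mathbb P(A_2\cap\mathcal G_k)\le e^\rho P_c^{1/C}\le e^{-\rho/2}.$$
So $\mathbb P(A_i\cap\mathcal G_k)\le e^{-\rho/4}$ for one of the users. Assign slot $k+1$ to the other.

Consider an execution whose first violation of the schedule is in slot $k+1$. It lies in $\mathcal O^k$, and one of three cases holds.

- It lies in $\mathcal G_k$. This has probability at most $e^{-\rho/4}$.
- Some $F_i^k<e^{-\rho}$. This has probability at most $2e^{-\rho}$, by (9) and $\sum_{o^k}q^{\otimes k}F^k_{3-i}\le1$.
- Some $F_i^k>e^\rho$. Under (10), this forces $\Delta_i>\rho/2$ for large $n$.

Summing the first two bounds over $k$ gives
$$\mathbb P(\text{the schedule is violated})\le\sum_i\mathbb P(\Delta_i>\rho/2)+o(1). \tag{11}$$

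*e) Throughput analysis:* Pass to a subsequence on which $D_i\mathbb EN_i/\sqrt{n\delta}\to r_i'$. Then $r'\in\mathcal C_{\rm co}$ by Lemma 4.3(a). The first inequality in (10) gives $r_i'\ge r_i$ and $\log M_i=O(\sqrt n)$. Since $\Delta_i\ge-\log M_i$ always, it also gives
$$\limsup\frac{\mathbb E\Delta_i^+}{\sqrt{n\delta}}\le r_i'-r_i.$$
By (11) and Markov's inequality, the schedule is violated with probability at most $p+o(1)$, where
$$p=\frac{4C}\eta\sum_i(r_i'-r_i).$$

We may assume $G(r)>0$. Return to the original channel and take $\phi_t=v_{i(t)}/\|v_{i(t)}\|$, where $i(t)$ owns slot $t$. Executions that obey the schedule satisfy (6). By (10), $\limsup\mathbb P(S<u)\le p$ for every $u<\sqrt2(1+G(r))$. Lemma 4.3(b) yields
$$\sqrt2\,(1-p)(1+G(r))\le\sqrt2+\kappa\sqrt p.$$
Since $G$ is bounded on $\mathcal C_{\rm co}$, it follows that $G(r)\le\kappa'\sqrt p$, with $\kappa'$ depending only on the channel and $\delta$. This is (4). ∎

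## References

[1] T. Erdoğan, T. Kann, A. Nosratinia, and M. Bloch, "Covert communication over physically-degraded alarm two-way channels," arXiv:2506.16581, 2025.

[2] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, no. 9, 2013.

[3] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, no. 6, 2016.

[4] M. R. Bloch, "Covert communication over noisy channels: A resolvability perspective," *IEEE Trans. Inf. Theory*, vol. 62, no. 5, 2016.

[5] K. S. K. Arumugam and M. R. Bloch, "Covert communication over a K-user multiple-access channel," *IEEE Trans. Inf. Theory*, vol. 65, no. 11, 2019.

[6] K.-H. Cho and S.-H. Lee, "Treating interference as noise is optimal for covert communication over interference channels," *IEEE Trans. Inf. Forensics Security*, vol. 16, 2021.

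[7] V. Y. F. Tan and S.-H. Lee, "Time-division is optimal for covert communication over some broadcast channels," *IEEE Trans. Inf. Forensics Security*, vol. 14, no. 5, 2019.

[8] Y. Steinberg and M. Wigger, "Covert capacity of degraded broadcast channels," arXiv:2605.09353, 2026.

[9] J. Y. Halpern and Y. Moses, "Knowledge and common knowledge in a distributed environment," *J. ACM*, vol. 37, no. 3, 1990.

[10] M. Braverman and A. Rao, "Towards coding for maximum errors in interactive communication," in *Proc. STOC*, 2011.

[11] S. Borade, B. Nakiboğlu, and L. Zheng, "Unequal error protection: An information-theoretic perspective," *IEEE Trans. Inf. Theory*, vol. 55, no. 12, 2009.

[12] E. Mossel, K. Oleszkiewicz, and A. Sen, "On reverse hypercontractivity," *Geom. Funct. Anal.*, vol. 23, 2013.

[13] D. K. Gifford, "Weighted voting for replicated data," in *Proc. SOSP*, 1979.

[14] P. Cuff, "Distributed channel synthesis," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

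[15] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, 2003.

[16] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Trans. Inf. Theory*, vol. 32, no. 3, 1986.

## Appendix A: Proof of Lemma 4.1

Draw all symbols $x_t(k,w)$ independently, with pulse probability $\lambda_k(t)/\sqrt n$. Let $P_0,P_1$ be the output laws of link $i$. The decoder looks for a unique codeword whose score
$$\sum_{t:x_t=1}\log\frac{P_1(y_t)}{P_0(y_t)}$$
exceeds $a\sqrt n\,(R+D_i)/2$.

The transmitted codeword's score is a sum of independent bounded terms, with mean $(a+o(1))D_i\sqrt n$ and variance at most a channel constant times $a\sqrt n$. By Bernstein's inequality, it misses the threshold with probability at most $e^{-c'a\sqrt n}$. For any other codeword, of index $k'$, the exponential of the score has mean
$$\prod_t\Big(1+\frac{\lambda_k(t)\lambda_{k'}(t)}n\sum_y\frac{(P_1(y)-P_0(y))^2}{P_0(y)}\Big)=O(1).$$
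Markov's inequality and a union bound limit false matches to probability $O(e^{-a\sqrt n(D_i-R)/2})$.

For the eavesdropper, we use the one-shot soft-covering bound [14, Section VII]. For $M$ independent random codewords and any $\gamma$, the expected total variation from the ensemble output law is at most
$$\mathbb P\big(\imath(X^n;Z^n)>\gamma\big)+\tfrac12\sqrt{e^\gamma/M},$$
where $\imath$ is the information density. Here $\imath$ is a sum of independent bounded terms, with mean $(a+o(1))E_i\sqrt n$ and variance at most a channel constant times $a\sqrt n$ for large $n$. Take $\gamma=a\sqrt n\,(E_i+R)/2$ and apply Bernstein's inequality again.

The sum over $k$ of the error probabilities and total variations thus has expectation at most $e^{-ca\sqrt n}$ for large $n$. Some codebook does at least as well. ∎

## Appendix B: Proof of Lemma 4.2

Let $\bar Q=Q_{00}^{\otimes m}\times(Q_{00}(1+\mu/\sqrt n))^{\otimes(n-m)}$. Then
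$$\mathbb D(\widetilde Q^n\|Q_{00}^{\otimes n})=\mathbb E_{\widetilde Q^n}\log\frac{\bar Q}{Q_{00}^{\otimes n}}+\mathbb D(\widetilde Q^n\|\bar Q).$$
By Taylor expansion, slot $t>m$ contributes
$$n^{-1}\big(\langle\mathbb E\mu_\Omega(\tau_t),\mu\rangle-\tfrac12\|\mu\|^2\big)+O(n^{-3/2})$$
to the first term. By Jensen's inequality, the second term is at most $\log\sum(\widetilde Q^n)^2/\bar Q$. Expanding the square with two copies of $\Omega$, as in the second-moment method [15], gives
$$\sum\frac{(\widetilde Q^n)^2}{\bar Q}=\mathbb E\Big[J\prod_{t>m}\Big(1+\frac{\langle\mu_\Omega(\tau_t)-\mu,\mu_{\Omega'}(\tau_t)-\mu\rangle}n+O(n^{-3/2})\Big)\Big].$$
This tends to $\mathbb E[Je^\Gamma]$ because $\Omega$ has finite range. ∎

## Appendix C: Proof of Lemma 4.3

Extend each $\phi_t$ by zero outside $\mathcal Z_0$, and let $T=(n\delta)^{-1/2}\sum_t\phi_t(Z_t)$. In a slot without collision, the mean of $\phi_t(Z_t)$ given the past and the current inputs is $\langle\phi_t,X_{1t}v_1+X_{2t}v_2\rangle$. Hence $T=S+\Xi+\Xi_0$, where $\Xi$ is a sum of martingale differences and $\mathbb E|\Xi_0|=O(\sqrt nP_c)=o(1)$.

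For any $f$ with $\sup|f|=O(\sqrt n)$, the Donsker–Varadhan inequality and (2) give
$$\mathbb Ef(Z^n)\le\delta+\log\mathbb E_{Q_{00}^{\otimes n}}e^f+o(1). \tag{12}$$
With $\xi=\sqrt2\,\delta$, Taylor expansion gives $\log\mathbb E_{Q_{00}^{\otimes n}}e^{\xi T}=\delta+o(1)$.

*(a)* Taking $f=\xi T$ yields $\limsup\mathbb ES\le\sqrt2$. By (A2), the point of least norm on the segment $[v_1,v_2]$ is nonzero, so it has a positive inner product with both $v_1$ and $v_2$. Using its normalization for every $\phi_t$ gives $\mathbb EN_i=O(\sqrt n)$. For a nonzero limit point, use the normalization of $b_1v_1+b_2v_2$.

*(b)* Taking $f=\xi\max(T,-B)$ in (12), with $B>0$, gives
$$\mathbb E\max(T,-B)\le\sqrt2+\frac{e^{-\xi B}}\xi+o(1)\le\sqrt2+\frac1{\xi^2B}+o(1).$$
By (a), $\mathbb E\Xi^2\le(n\delta)^{-1}\sum_t\mathbb E\phi_t(Z_t)^2=1/\delta+o(1)$. Since $\mathbb E\Xi=0$, Cauchy–Schwarz gives
$$\mathbb E\max(T,-B)\ge\mathbb E[T\,\mathbf 1\{S\ge u\}]-B\,\mathbb P(S<u)\ge(1-p)u-\sqrt{p/\delta}-Bp-o(1).$$
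Take $B=p^{-1/2}$, or let $B\to\infty$ if $p=0$. ∎

## Appendix D: Proof of Lemma 6.1

We drop the superscript $k$, so that $O=O^k$, and write $W=(W_1,W_2)$. We may assume that both probabilities on the right side are positive. Put
$$\sigma=\rho-\log\mathbb P(A_1\cap\mathcal G)-\log\mathbb P(A_2\cap\mathcal G).$$
Let $\pi$ and $\pi'$ be the laws of $(W,O)$ conditioned on $A_1\cap\mathcal G$ and on $A_2\cap\mathcal G$. The symbol $\lesssim$ hides constants depending only on the channel. Every estimate for $\pi$ and User 1 has a counterpart for $\pi'$ and User 2, whose quantities carry primes.

*a) Estimates for one execution:* We have $\mathbb D(\pi\|\mathbb P)\le\sigma$. By (9) and the definition of $\mathcal G$, we also have $\pi(o)\le e^{2\sigma}q^{\otimes k}(o)$, so $\mathbb D(\pi_O\|q^{\otimes k})\le2\sigma$.

Let $\pi_t$ be the law of $O_t$ given $O^{t-1}$ under $\pi$, and define
$$d_t=\mathbb V(\pi_t,q),\qquad u_t=\pi(X_{1t}=1\mid O^{t-1}).$$
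Let $e_t$ be the total variation between the laws of $O_t$ given $(W,O^{t-1})$ under $\pi$ and under $\mathbb P$. The chain rule and Pinsker's inequality give $\sum_t\mathbb E_\pi(d_t^2+e_t^2)\lesssim\sigma$.

If User 2 owns slot $t$, then $u_t=0$. If User 1 owns it, User 2 is silent under $\pi$, and the channel law in that slot is $q+X_{1t}(qe^{\ell_1}-q)$. Averaging over $W$ given $O^{t-1}$ yields
$$u_t\,\mathbb V(qe^{\ell_1},q)\le d_t+\mathbb E_\pi[e_t\mid O^{t-1}].$$
The total variation on the left is positive because $D_1>0$. Therefore
$$\sum_t\mathbb E_\pi(d_t^2+u_t^2)\lesssim\sigma. \tag{13}$$

By (9), under $\mathbb P(\cdot\mid\mathcal O)$ the law of $W_1$ given $O$ is $\mathbf 1_{\mathcal O_1}e^{L_1}/(M_1F_1)$. Since $\mathbb D(\pi\|\mathbb P(\cdot\mid\mathcal O))\le\sigma$, the chain rule gives
$$-\mathbb H_\pi(W_1\mid O)-\mathbb E_\pi[L_1-\log M_1-\log F_1]\le\sigma.$$
As $\log F_1\ge-\rho$ under $\pi$, we obtain
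$$\log M_1-\mathbb H_\pi(W_1\mid O)\le\mathbb E_\pi L_1+2\sigma. \tag{14}$$

*b) The spliced execution:* We use Marton's sequential coupling [16]. Given $(O^{t-1},O'^{t-1})$, draw $(O_t,O_t')$ from a maximal coupling of $\pi_t$ and $\pi_t'$. Then
$$\Pr(O_t\ne O_t'\mid O^{t-1},O'^{t-1})\le d_t+d_t'. \tag{15}$$
After slot $k$, draw $W\sim\pi(\cdot\mid O)$ and $W'\sim\pi'(\cdot\mid O')$, conditionally independently. Define
$$\widetilde W=(W_1,W_2'),\qquad \widetilde O_t=(O_{1t},O_{2t}'),$$
and let $\nu$ be the law of $(\widetilde W,\widetilde O)$.

In this execution, User 1 has its view from the first execution and User 2 has its view from the second. Thus $\nu$ is supported on $A_1\cap A_2\cap\mathcal O$, and the users' inputs are $X_{1t}$ and $X_{2t}'$. Put
$$\widetilde L_1=\sum_tX_{1t}\ell_1(\widetilde O_t),\qquad \widetilde L_2=\sum_tX_{2t}'\ell_2(\widetilde O_t).$$
Data processing and (9) give
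$$-\log\mathbb P(A_1\cap A_2)\le\mathbb D(\nu\|\mathbb P)=\mathbb D(\nu_O\|q^{\otimes k})+\log M_1M_2-\mathbb H(\widetilde W\mid\widetilde O)-\mathbb E[\widetilde L_1+\widetilde L_2].$$
Conditioning reduces entropy, so
$$\mathbb H(\widetilde W\mid\widetilde O)\ge\mathbb H(\widetilde W\mid O,O')=\mathbb H_\pi(W_1\mid O)+\mathbb H_{\pi'}(W_2\mid O).$$
With (14) and its counterpart, this gives
$$-\log\mathbb P(A_1\cap A_2)\le4\sigma+\mathbb D(\nu_O\|q^{\otimes k})+\mathbb E[L_1-\widetilde L_1]+\mathbb E[L_2'-\widetilde L_2]. \tag{16}$$

*c) The output term:* Let $q_*=\min q>0$. Given both pasts, the law of $\widetilde O_t$ is within total variation $2d_t+d_t'$ of $q$, by (15). The chain rule, convexity, reverse Pinsker, and (13) give
$$\mathbb D(\nu_O\|q^{\otimes k})\le\frac4{q_*}\sum_t\mathbb E(2d_t+d_t')^2\lesssim\sigma.$$

*d) The likelihood terms:* Since $\ell_1$ is bounded,
$$\mathbb E[L_1-\widetilde L_1]\lesssim\sum_t\mathbb E\big[X_{1t}\mathbf 1\{O_t\ne O_t'\}\big].$$
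In the coupling, the law of each new output of the first execution, given both pasts, depends only on its own past. Consequently, $W$ has law $\pi(\cdot\mid O^t)$ given $(O^t,O'^t)$, and
$$\Pr(X_{1t}=1\mid O^t,O'^t)=\pi(X_{1t}=1\mid O^t)\le\frac{u_t}{\pi_t(O_t)}.$$
If $d_t\le q_*/2$, the denominator is at least $q_*/2$. The opposite case has probability at most $4\mathbb Ed_t^2/q_*^2$. By (15),
$$\mathbb E\big[X_{1t}\mathbf 1\{O_t\ne O_t'\}\big]\le\frac2{q_*}\mathbb E[u_t(d_t+d_t')]+\frac4{q_*^2}\mathbb Ed_t^2.$$
Summing over $t$ and using Cauchy–Schwarz with (13) gives $\mathbb E[L_1-\widetilde L_1]\lesssim\sigma$. The last term of (16) is symmetric. Hence $-\log\mathbb P(A_1\cap A_2)\le C\sigma$. ∎
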